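\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}[section]
\newenvironment{pf}{\par\noindent{\bf\em Proof:}\ }{\hfill$\blacksquare$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\gL}{\mathcal{L}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\col}[2]{\left[\begin{smallmatrix}#1\\ #2\end{smallmatrix}\right]}

\begin{document}
\title{A rule of signs for monotonic tracking\\ in multivariable systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how few turning points any controller can give to the step response of a multi-input multi-output linear plant that starts from rest. The plant is continuous-time, right invertible and stabilisable, and has no zero at the origin. A necessary and sufficient condition is given for a reference to be tracked with at most a prescribed number of turning points in each output, and linear dynamic controllers always suffice. In particular, a reference $r$ without zero entries can be tracked monotonically if and only if, for every output direction $w$ of every positive real zero, the products $w_jr_j$ take both signs. For plants without imaginary zeros, a rank test decides when a prescribed shape is also compatible with an arbitrarily short settling time. Finally, we consider smooth nonlinear plants moving along a curve of equilibria with stabilisable linearisations, on which all outputs have non-zero slope. Every shape achievable for the linearisation at the initial equilibrium is achievable for the whole transfer, whatever zeros are met later. A converse is proved for monotonic transfers in a class of normal forms.
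\end{abstract}

\section{Introduction}

When a set point is changed, one would like every controlled variable to move directly from its old value to its new one. Whether this can be done depends on the plant, and a designer needs to know the answer before choosing a design method. If it cannot be done, the next questions are how many reversals are unavoidable, which outputs must suffer them, and what changes when the response has to be fast.

For single-input single-output (SISO) plants the first question is settled. The step response crosses zero at least as often as the plant has positive real zeros, see \cite{HB,DM}, and see \cite{ECL} for bounds on the number of extrema. Darbha \cite{Darbha} proved that some two-parameter controller gives a monotonic response if and only if there are no real non-negative zeros. Taghavian \cite{Tag} has recently studied the controller order and decay rate in this setting.

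For multi-input multi-output (MIMO) plants, zeros have directions, and these are known to govern the quadratic tracking cost \cite{CQT} and the trade-off between undershoot and interaction \cite{Joh}. Schmid and Ntogramatzidis \cite{SN1,SN2} gave search procedures for non-overshooting and non-undershooting designs. Ntogramatzidis, Tr\'egou\"et, Schmid and Ferrante \cite{NTSF} then used Rad\'o's theorem to characterise the plants for which one static linear feedback makes the response monotonic from all initial states. Their method was extended to several modes per output in \cite{GNP}. They argue that in MIMO systems speed and monotonicity need not compete, even in the presence of non-minimum phase zeros.

These results do not say which MIMO plants admit a monotonic step response. Monotonicity from all initial states is a strong demand, which already excludes the double integrator. Moreover, in \cite{NTSF} the output may jump at $t=0$ and has to be monotonic only afterwards. We shall see that in the main example of that paper the jump from rest is an undershoot, and that no controller can avoid undershoot there.

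Here the plant starts from rest, a jump counts as a movement, and all controllers are admitted. The controller may depend on the reference. Under the usual assumptions for tracking (Assumption~\ref{ass1}) we attach to the plant a module $\M$ of polynomial vectors and prove the following.
\begin{itemize}
\item A reference $r$ can be tracked with at most $\nu_j$ turning points in the $j$-th output if and only if some $f\in\M$ has $f(0)=r$ and each non-zero $f_j$ has at most $\nu_j$ real roots (Theorem~\ref{th1}). This becomes a finite rule of signs when the positive zeros are semisimple, and also for monotonic tracking of references without zero entries (Theorem~\ref{th2}).
\item With $p\ge2$ outputs, $k$ simple positive zeros force at most $p/2+k/2^{p-2}$ turning points in total, provided their directions and the reference have no zero entries. For even $p$ this is sharp up to a term independent of $k$ (Corollary~\ref{cor1}). In the SISO case they force $k$.
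\item If there are no imaginary zeros, a rank test decides whether a shape is compatible with an arbitrarily short settling time (Theorem~\ref{th3}). For a non-minimum phase plant starting from rest, speed and monotonicity then do compete for all references outside a proper subspace.
\item For nonlinear plants moving along a curve of equilibria as in Assumption~\ref{ass2}, it is enough that the condition of Theorem~\ref{th1} hold at the initial equilibrium (Theorem~\ref{th4}). The transfer need not be small, and no relative degree or stability of the zero dynamics is assumed. Theorem~\ref{th5} is a partial converse.
\end{itemize}

Several ingredients are classical. The lower bounds rest on Laguerre's form of Descartes' rule \cite{PS}. The filter with one repeated pole is the kernel of the Post--Widder inversion formula \cite{Widder}, and is used for SISO monotonic tracking in \cite{Tag}. That Descartes' rule can be made exact by a multiplier is an old idea, see \cite{Curtiss}. The monotonic case of Theorem~\ref{th2} is related to the spectral test for controllability under conic constraints \cite{HC}, and to the criterion of \cite{EMT} for a module to contain an element with positive coefficients. Slow motion along equilibria is the quasi-static deformation of \cite{CT}; the additional difficulty here is the departure from rest. Earlier nonlinear results concern overshoot in strict-feedback or feedback linearisable systems \cite{KB,Schmid}, and bounds on undershoot \cite{LMB}.

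{\bf Notation.} We write $\partial=d/dt$, and $\hat y$ is the Laplace transform of $y$. Roots and zeros of functions are counted with multiplicity. A rational function is \emph{stable} if it has no poles in the closed right half-plane; it need not be proper. For $J\subseteq\{1,\dots,p\}$, the vector $v_J$ consists of the entries of $v$ indexed by $J$. Signs of vectors are taken entry by entry. In estimates, $c$ denotes a positive constant that may change from line to line.

\section{Problem Formulation}

\subsection{Shaping the step response}

Consider the system
\begin{equation}\label{sys}
\Sigma:\quad \dot x=Ax+Bu,\qquad y=Cx+Du,\qquad x(0)=0,
\end{equation}
with $x(t)\in\R^n$, $u(t)\in\R^m$ and $y(t)\in\R^p$. All signals vanish for $t<0$. The invariant zeros, or simply \emph{zeros}, are the points at which
\[
P(s)=\begin{bmatrix}A-sI&B\\ C&D\end{bmatrix}
\]
loses rank. A zero is \emph{semisimple} if its algebraic and geometric multiplicities agree. The following assumption, which is also made in \cite{NTSF}, holds throughout.

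\begin{assumption}\label{ass1}
$\Sigma$ is right invertible and stabilisable, and $0$ is not a zero.
\end{assumption}

An \emph{admissible response} to $r\in\R^p$ is an output $y$ with $y(t)\to r$ that is produced by a bounded measurable input with bounded state. Any stabilising tracking controller produces one, whether it is linear or not. Functions that agree almost everywhere are identified. By a \emph{linear controller} we mean a law
\begin{equation}\label{law}
u=Fx+v,
\end{equation}
where $A+BF$ is Hurwitz and $v$ is the step response of a stable proper rational filter.

A function or signed measure has \emph{at most $k$ sign changes} if $\R$ can be split into $k+1$ intervals, single points being allowed, on each of which it is non-negative or non-positive. The output $y_j$ has at most $k$ \emph{zero crossings} if it has at most $k$ sign changes. It has at most $k$ \emph{turning points} if it is of bounded variation and the measure $dy_j$ has at most $k$ sign changes. This measure includes any jump at $t=0$. A response is \emph{monotonic} if no output has a turning point.

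\begin{problem}\label{p1}
Given $r\in\R^p$ and a vector $\nu$ of $p$ non-negative integers, find an admissible response to $r$ in which each $y_j$ has at most $\nu_j$ turning points.
\end{problem}

\begin{problem}\label{p2}
Given $r$ and $\nu$, find for every $\varepsilon>0$ a solution to Problem~\ref{p1} such that $|y(t)-r|\le\varepsilon$ for $t\ge\varepsilon$.
\end{problem}

\subsection{Set-point changes for nonlinear plants}

Consider also the system
\begin{equation}\label{nl}
\dot x=\varphi(x,u),\qquad y=\gamma(x,u),
\end{equation}
with $\varphi$ and $\gamma$ of class $C^\infty$. Let $(x_e(\theta),u_e(\theta))$, $\theta\in[0,1]$, be a $C^\infty$ curve of equilibria, with output $y_e(\theta)$ and linearisation $\Sigma_\theta=(A_\theta,B_\theta,C_\theta,D_\theta)$. Until $t=0$ the plant rests at the equilibrium $\theta=0$.

\begin{assumption}\label{ass2}
For all $\theta\in[0,1]$, the pair $(A_\theta,B_\theta)$ is stabilisable and $y_e'(\theta)$ has no zero entries. The system $\Sigma_0$ satisfies Assumption~\ref{ass1}.
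\end{assumption}

\begin{problem}\label{p3}
Given $\nu$, find for every $\delta>0$ an input such that $(x,u)$ stays within distance $\delta$ of the curve and tends to $(x_e(1),u_e(1))$, and each $y_j$ has at most $\nu_j$ turning points.
\end{problem}

\section{The rule of signs: the intuitive idea}

For real $z>0$ let
\[
\gL(z)=\{Cx+Du:\ x\in\R^n,\ u\in\R^m,\ (A-zI)x+Bu=0\}.
\]
If $z$ is not an eigenvalue of $A$, this is the range of the transfer matrix at $z$. By stabilisability, $\gL(z)\ne\R^p$ exactly when $z$ is a zero. The non-zero vectors $w\perp\gL(z)$ are the \emph{output directions} of $z$. Every admissible response satisfies $w^\top\hat y(z)=0$.

In a monotonic response, $dy_j=r_j\,d\mu_j$ with $\mu_j$ a probability measure, so this constraint reads
\begin{equation}\label{bal}
\sum_{j=1}^p w_jr_j\int e^{-zt}\,d\mu_j(t)=0 .
\end{equation}
The integrals are positive. Hence the products $w_jr_j$ must take both signs, unless they all vanish. If they do take both signs, the sum can be balanced by moving some outputs later than others. We shall show that all zeros can be balanced at once, and that when the signs are wrong, changing the sign of one output costs exactly one turning point.

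As the settling time tends to zero, all the integrals in (\ref{bal}) tend to one and the freedom given by timing is lost. This is why Problem~\ref{p2} has a different answer.

\begin{example}\label{ex}
The running example of \cite{NTSF} has five states, four inputs and three outputs. Its non-minimum phase zeros are $2$, $3$ and $5$. Starting from rest and eliminating the inputs, one finds
\[
\dot x_2=3x_2+\tfrac32(y_1+y_3),\qquad \dot x_5=5x_5+y_1-\tfrac13y_2+\tfrac12y_3,
\]
\[
\dot x_3=2x_3-10x_5-5y_1+\tfrac43y_2-2y_3 .
\]
The output directions of $2$, $3$ and $5$ are therefore $(15,-2,3)$, $(1,0,1)$ and $(6,-2,3)$. For the reference $r=(2,2,2)$ used there, the zero at $3$ forces $y_1+y_3$ to take negative values under every controller. The design in \cite{NTSF} is monotonic for $t\ge0$, but from rest it jumps to $y(0)=\frac1{15}(-22,-42,2)$. It thus has two turning points in our sense.
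\end{example}

\section{Mathematical background}

\subsection{The module of the plant}

Define the $\R[s]$-module
\[
\M=\Big\{f\in\R[s]^p:\ P\col{X}{U}=\col{0}{f}\text{ for some real stable rational }X,U\Big\}.
\]
Its elements give linear controllers. Indeed, for any $F$,
\begin{equation}\label{real}
(sI-A-BF)X=B(U-FX),\qquad (C+DF)X+D(U-FX)=f .
\end{equation}
Let $\phi$ be a stable scalar rational function of sufficiently large relative degree. Then (\ref{law}) with the filter $(U-FX)\phi$ gives $s\hat y=f\phi$. By superposition, finite sums of such products are realised as well.

Let $\pi$ be the monic polynomial whose roots are the zeros in the closed right half-plane, with their algebraic multiplicities. Note that $\pi(0)\neq0$. The \emph{jet} of a function at a root of $\pi$ of multiplicity $\kappa$ is the list of its first $\kappa$ Taylor coefficients there. A vector function $g$ that is analytic at $z$ is \emph{compatible} at $z$ if $P\chi=\col{0}{g}$ has a solution $\chi$ analytic at $z$.

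\begin{lemma}\label{l1}
\begin{enumerate}
\item[(i)] Compatibility at a root of $\pi$ is a linear condition on the jet. A real polynomial vector lies in $\M$ if and only if it is compatible at all roots of $\pi$. In particular, $\pi\,\R[s]^p\subseteq\M$.
\item[(ii)] At a positive zero $z$, the values $g(z)$ of real compatible functions fill exactly $\gL(z)$. If $z$ is semisimple, $g(z)\in\gL(z)$ implies compatibility.
\item[(iii)] For an admissible response to $r$, the function $\Phi(s)=s\hat y(s)$ is compatible throughout the open right half-plane, and $\Phi(s)\to r$ as $s\downarrow0$.
\end{enumerate}
\end{lemma}

\begin{pf}
By right invertibility, $P$ has a Smith form
\begin{equation}\label{smith}
P=E_1\,[\,\operatorname{diag}(\psi_1,\dots,\psi_{n+p})\ \ 0\,]\,E_2 ,
\end{equation}
with $E_1,E_2$ real and unimodular and all $\psi_i\ne0$. The equation $P\chi=\col0g$ becomes $\psi_i\,(E_2\chi)_i=(E_1^{-1}\col0g)_i$ for all $i$. Compatibility at $z$ means that each right-hand side vanishes at $z$ at least to the order of $\psi_i$. At a root of $\pi$, this order is at most the multiplicity of the root. For a real polynomial $g$ that is compatible at all roots of $\pi$, division by the $\psi_i$ gives a real stable solution. This proves (i).

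At a semisimple zero all the orders are at most one, so compatibility means $\col{0}{g(z)}\in\operatorname{im}P(z)$. At any positive zero, real compatible functions clearly have $g(z)\in\gL(z)$. Conversely, by stabilisability $H(s)=[A-sI\ \ B]$ has a real analytic right inverse $H^+(s)$ near $z$. Given $\chi_0\in\ker H(z)$, the function $g=[C\ \ D](I-H^+H)\chi_0$ is compatible and has $g(z)=[C\ \ D]\chi_0$. This proves (ii).

For (iii), take Laplace transforms in (\ref{sys}) and use the final value theorem.
\end{pf}

\subsection{Real roots and sign changes}

\begin{lemma}\label{l2}
Prescribe a positive value at $0$ and a jet at each root of $\pi$, symmetrically under conjugation, with positive values at the real roots. Then some real polynomial that is positive on all of $\R$ matches these data.
\end{lemma}

\begin{pf}
Let $e_0$ be the real Hermite interpolant, of degree less than that of $s\pi$. The function $-e_0/(s\pi)^2$ tends to $-\infty$ at the real roots of $s\pi$ and to $0$ at infinity, so it is bounded above on $\R$. Take $e_0+c\,(s\pi)^2$ with $c$ large.
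\end{pf}

\begin{lemma}[Laguerre, see \cite{PS}]\label{l3}
Let $y\ne0$ be a scalar function on $[0,\infty)$ of polynomial growth with at most $k$ sign changes. Then $\hat y$ has at most $k$ zeros in $(0,\infty)$.
\end{lemma}

\begin{pf}
The case $k=0$ is clear. If $y$ changes sign at $t_1$, then $(t_1-t)y$ has at most $k-1$ sign changes, and its transform is $e^{-st_1}\frac{d}{ds}(e^{st_1}\hat y)$. Use induction and Rolle's theorem.
\end{pf}

\begin{lemma}\label{l4}
Let $a\ge0$, and let $g\ne0$ be a real polynomial with $k$ roots in $[-a,\infty)$. For all large $N$, the function $g(\partial)(t^Ne^{-at})$ has at most $k$ zeros in $(0,\infty)$. At these zeros, the distance of $N/t-a$ from the roots of $g$ tends to zero as $N\to\infty$.
\end{lemma}

\begin{pf}
Write $g(s-a)=\sum_i g_is^i$. Then
\[
g(\partial)(t^Ne^{-at})=t^Ne^{-at}\,G_N(N/t),\qquad G_N(s)=\sum_i g_i\,\frac{N(N-1)\cdots(N-i+1)}{N^i}\,s^i .
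\]
The polynomials $G_N$ converge to $g(s-a)$ and have the same degree, so their roots converge to its roots. Those whose limit lies outside the closed set $[0,\infty)$ eventually lie outside it too.
\end{pf}

\section{Solution to Problem~\ref{p1}}

\subsection{The algebraic condition}

\begin{theorem}\label{th1}
Let Assumption~\ref{ass1} hold. The following are equivalent.
\begin{enumerate}
\item[(a)] Problem~\ref{p1} is solvable.
\item[(b)] In some admissible response to $r$, each non-zero output $y_j$ has at most $\nu_j$ zero crossings if $r_j\ne0$, and fewer than $\nu_j$ if $r_j=0$.
\item[(c)] There is $f\in\M$ with $f(0)=r$ such that each non-zero $f_j$ has at most $\nu_j$ real roots.
\item[(d)] For all $a,\delta>0$, Problem~\ref{p1} is solved by a linear controller for which $y-r$ is a polynomial times $e^{-at}$, each $y_j$ stays within $\delta$ of the segment from $0$ to $r_j$, and no output with $r_j\neq0$ overshoots.
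\end{enumerate}
\end{theorem}

\begin{pf}
(a)$\Rightarrow$(b). Suppose that $y_j$ has strictly alternating signs at $k+1$ points of continuity. Together with an instant $t<0$, these give $k+1$ consecutive increments of alternating sign, so $k\le\nu_j$. If $r_j=0$, a sufficiently late instant gives one more, so $k<\nu_j$.

(b)$\Rightarrow$(c). Let $\Phi=s\hat y$. If $y_j=0$, put $f_j=0$. Otherwise let $b_j$ be a real polynomial whose roots are the positive zeros of $\Phi_j$, together with a simple root at $0$ if $r_j=0$. By Lemma~\ref{l3}, $\deg b_j\le\nu_j$. Choose its sign so that $\Phi_j/b_j>0$ on $(0,\infty)$. If $r_j\ne0$, letting $s\downarrow0$ gives $r_j/b_j(0)>0$.

By Lemma~\ref{l2} there is a polynomial $e_j$, positive on $\R$, that has the jets of $\Phi_j/b_j$ at the roots of $\pi$ in the open right half-plane and zero jets at the imaginary ones, and that satisfies $e_j(0)=r_j/b_j(0)$ if $r_j\ne0$. Put $f_j=b_je_j$. Then $f(0)=r$, and the real roots of $f_j$ are those of $b_j$. At each root of $\pi$, the jet of $f$ is either that of $\Phi$ or zero. Hence $f\in\M$ by Lemma~\ref{l1}.

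(c)$\Rightarrow$(d). For large $N$, (\ref{real}) gives a linear controller with $s\hat y=f(s)(1+s/a)^{-N-1}$. Thus
\begin{equation}\label{theta}
y=f(\partial)\theta,\qquad \theta(t)=\frac{a^{N+1}}{N!}\int_0^t\tau^Ne^{-a\tau}\,d\tau .
\end{equation}
This output is continuous, and by Lemma~\ref{l4} each $\dot y_j$ has at most $\nu_j$ sign changes. So (a) holds. By the two previous steps we may therefore assume that no non-zero $f_j$ has a negative root.

For $i\ge1$, Fourier inversion gives
\[
\sup_t|\theta^{(i)}(t)|\le\int_\R|\lambda|^{i-1}(1+\lambda^2/a^2)^{-(N+1)/2}\,d\lambda\longrightarrow0\qquad(N\to\infty).
\]
Hence $y-r\theta\to0$ uniformly, while $0\le\theta\le1$. If $r_j\ne0$, the real roots of $f_j$ are positive. By Lemma~\ref{l4}, $y_j$ is then monotonic after $t_N=N/(a+c)$, for some fixed $c>0$. Now $\theta$ is a distribution function with mean $(N+1)/a$ and variance $(N+1)/a^2$, so $\theta(t_N)\to0$. Thus $y_j$ is uniformly small until $t_N$ and then moves monotonically to $r_j$, without overshoot.

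The implication (d)$\Rightarrow$(a) is trivial.
\end{pf}

\begin{remark}
If $r$ has no zero entries, the case $\nu=0$ says that whenever some controller avoids undershoot, a linear controller achieves monotonicity. It can do so with any exponential rate $a$ of the tracking error. A high rate does not mean a short settling time, since $N$ may have to grow with $a$.
\end{remark}

\subsection{The rule of signs}

For a non-zero real sequence, let $S^+$ be the largest number of sign changes that can be obtained by assigning signs to its zero entries, as in \cite{GK}. For the zero sequence we put $S^+=0$.

\begin{theorem}\label{th2}
Let Assumption~\ref{ass1} hold, and let $z_1<\dots<z_k$ be the positive real zeros.
\begin{enumerate}
\item[(i)] A reference $r$ without zero entries can be tracked monotonically if and only if, for every output direction $w$ of every $z_i$, the products $w_1r_1,\dots,w_pr_p$ include a positive and a negative number.
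\item[(ii)] Let $z_1,\dots,z_k$ be semisimple, and let $r$ be arbitrary. Problem~\ref{p1} is solvable if and only if there are vectors $v^i\in\gL(z_i)$ such that
\begin{equation}\label{rule}
S^+(r_j,v_j^1,\dots,v_j^k)\le\nu_j\qquad(j=1,\dots,p).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{pf}
(i) By Gordan's theorem, a subspace meets the open positive orthant if and only if its orthogonal complement contains no non-zero non-negative vector. The stated condition therefore means that each $\gL(z_i)$ contains a vector with the signs of $r$. If $f$ satisfies Theorem~\ref{th1}(c) with $\nu=0$, then $f(z_i)$ is such a vector.

Conversely, by Lemma~\ref{l1}(ii) there are real functions $g^i$, compatible at $z_i$, with $\sgn g^i(z_i)=\sgn r$. By Lemma~\ref{l2}, choose $f_j/r_j$ positive on $\R$, with value $1$ at $0$, the jet of $g^i_j/r_j$ at each $z_i$, and zero jets at the non-real roots of $\pi$. Then $f\in\M$, and Theorem~\ref{th1} applies.

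(ii) Consider a non-zero sequence of signs at the nodes $0,z_1,\dots,z_k$. The least number of real roots of a polynomial with these signs is $S^+$. Indeed, a run of $l$ zeros at either end contributes $l$ to both numbers. A run of $l\ge0$ zeros between two non-zero entries contributes $l$ or $l+1$ to both, namely the even one if the two entries have the same sign and the odd one otherwise.

Necessity follows by taking $v^i=f(z_i)$. For sufficiency, put $f_j=0$ if the $j$-th sequence in (\ref{rule}) is zero. Otherwise take a polynomial with its signs and at most $\nu_j$ real roots. Multiply it by a positive polynomial from Lemma~\ref{l2}, so that the product $f_j$ takes the values $r_j,v^1_j,\dots,v^k_j$ at the nodes and has zero jets at the non-real roots of $\pi$. By Lemma~\ref{l1}, $f\in\M$.
\end{pf}

Only sign patterns enter (\ref{rule}), so it is decided by finitely many linear feasibility problems. The poles, the non-real zeros and the relative degrees play no part, and the positions of the positive zeros matter only through their order.

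\begin{example}
In Example~\ref{ex}, a reference without zero entries can be tracked monotonically exactly when $r_1r_3<0$. For $r=(2,2,2)$, take $v^1=(1,9,1)$, $v^2=(-1,1,1)$ and $v^3=(-1,3,4)$. Then (\ref{rule}) holds with $\nu=(1,0,0)$. The least total number of turning points is one.
\end{example}

\begin{corollary}\label{cor1}
Let Assumption~\ref{ass1} hold and $p\ge2$. Let the $k$ positive zeros be simple, and let their output directions and $r$ have no zero entries. Then $r$ can be tracked monotonically unless it lies in one of at most $2k$ of the $2^p$ orthants. In every case it can be tracked with at most
\[
\frac p2+\frac{k}{2^{p-2}}
\]
turning points in total. For each even $p$, each $k$ and each such $r$, some plant of this kind requires at least $\lfloor k/2^{p-2}\rfloor$.
\end{corollary}

\begin{pf}
Let $w^i$ be the direction of $z_i$. The hyperplane $\gL(z_i)$ contains a vector with sign pattern $\sigma\in\{\pm1\}^p$ if and only if $\sigma\ne\pm\sgn w^i$. This gives the first claim. Zero entries of $v^i$ can be removed by a small perturbation within $\gL(z_i)$, which does not increase $S^+$. The least total number of turning points is therefore the least Hamming length of a walk $\sigma^0=\sgn r,\sigma^1,\dots,\sigma^k$ on the cube with $\sigma^i\ne\pm\sgn w^i$.

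We use a work function, as for metrical task systems \cite{BLS}. Let $W_i(\sigma)$ be the least length of such a walk up to index $i$, followed by a final move to $\sigma$. The mean of $W_0$ over the cube is $p/2$, and each $W_i$ differs by at most one between neighbours. If $\sigma\ne\pm\sgn w^i$, then $W_i(\sigma)\le W_{i-1}(\sigma)$. Each of the two remaining vertices has a permitted neighbour, so there $W_i\le W_{i-1}+2$. The mean thus rises by at most $4/2^p$ per step. Since the minimum is at most the mean, the upper bound follows.

The plant $\dot x_i=i\,x_i+(w^i)^\top u$ $(i=1,\dots,k)$, $y=u$, has the zeros $1,\dots,k$ with any prescribed directions $w^i$. For even $p$, the vertices with a given parity of minus signs form $2^{p-2}$ opposite pairs. Let successive blocks of $2^{p-2}$ directions list the pairs of the two parities alternately, starting with the parity of $\sigma^0$. Refine the walk to a path along edges. Within each complete block the path either stays at a vertex of the unlisted parity or traverses an edge. In both cases it visits the unlisted parity. Its parity therefore changes at least once per complete block.
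\end{pf}

\section{Solution to Problem~\ref{p2}}

For short settling times, the degree of $f_j$ takes the place of its number of real roots. There is also a new effect: a large transient of permitted shape can conceal any smaller one in the same outputs.

For $J\subseteq\{1,\dots,p\}$ let
\[
\M_J=\{f_J: f\in\M\},\qquad \E_J=\{f\in\M_J:\ \deg f_j\le\nu_j\text{ for all }j\in J\}.
\]
By Lemma~\ref{l1}(i), $\M_J$ is defined by linear conditions on the jets at the roots of $\pi$. The finite-dimensional space $\E_J$ is therefore computed by linear algebra.

Start from $J_1=\{1,\dots,p\}$. As long as $\E_{J_l}$ contains some $h^l\ne0$ with $h^l(0)=0$, choose one and set
\begin{equation}\label{peel}
J_{l+1}=\{j\in J_l:\ h^l_j=0\}.
\end{equation}
After at most $p$ steps this stops at a possibly empty set $J^\star=J_K$.

\begin{theorem}\label{th3}
Let Assumption~\ref{ass1} hold, and let $\Sigma$ have no zeros on the imaginary axis. The following are equivalent, for any choices made in (\ref{peel}).
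\begin{enumerate}
\item[(a)] Problem~\ref{p2} is solvable.
\item[(b)] For each non-empty $J$, the space $\E_J$ contains some $f$ with $f(0)=r_J$ or some $h\neq0$ with $h(0)=0$.
\item[(c)] $J^\star$ is empty, or $\E_{J^\star}$ contains some $f$ with $f(0)=r_{J^\star}$.
\item[(d)] Problem~\ref{p2} is solvable by linear controllers.
\end{enumerate}
\end{theorem}

\begin{pf}
The implications (b)$\Rightarrow$(c) and (d)$\Rightarrow$(a) are immediate.

(a)$\Rightarrow$(b). Take a solution for a given $\varepsilon$, and let $\Phi^\varepsilon_j(s)=s\hat y_j(s)=\int e^{-st}dy_j(t)$. The part of $dy_j$ on $(\varepsilon,\infty)$ has total variation at most $2(\nu_j+1)\varepsilon$. Let $\lambda$ be its part on $[0,\varepsilon]$. There are points $t_1,\dots,t_{\nu_j}\in[0,\varepsilon]$ such that, with $q_i(t)=\prod_{l\le i}(t-t_l)$, the measure $q_{\nu_j}\lambda$ has one sign: put one point at each sign change and the remaining ones at $0$.

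Newton's interpolation formula for $\psi(t)=e^{-st}$ reads
\[
\psi(t)=\sum_{i<\nu_j}\psi[t_1,\dots,t_{i+1}]\,q_i(t)+\psi[t_1,\dots,t_{\nu_j},t]\,q_{\nu_j}(t).
\]
A divided difference of order $i$ with nodes in $[0,\varepsilon]$ equals $(-s)^i/i!+O(\varepsilon)$, locally uniformly in $s$. Put $m_i=\int q_i\,d\lambda$ and $f^\varepsilon_j(s)=\sum_{i\le\nu_j}m_i(-s)^i/i!$. Since $q_{\nu_j}\lambda$ has one sign, its total variation is $|m_{\nu_j}|$. Integrating Newton's formula therefore gives
\begin{equation}\label{approx}
\Phi_j^\varepsilon(s)=f_j^\varepsilon(s)+O\big(\varepsilon(1+\|f^\varepsilon_j\|)\big),\qquad f_j^\varepsilon(0)=r_j+O(\varepsilon),
\end{equation}
uniformly on compact subsets of the open right half-plane. Here $\|\cdot\|$ is a norm on the coefficients.

All roots of $\pi$ lie in that half-plane. By Lemma~\ref{l1} and Hermite interpolation, $\Phi^\varepsilon$ has the same jets as some element of $\M$. So the jets of $\Phi^\varepsilon_J$ satisfy the linear conditions defining $\M_J$. These conditions are preserved by scaling and by locally uniform limits.

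Let $\varepsilon\to0$. If $f_J^\varepsilon$ has a bounded subsequence, (\ref{approx}) gives a limit $f\in\E_J$ with $f(0)=r_J$. Otherwise $\|f^\varepsilon_J\|\to\infty$, and a limit point of $f_J^\varepsilon/\|f_J^\varepsilon\|$ is a non-zero $h\in\E_J$ with $h(0)=0$.

(c)$\Rightarrow$(d). Let $h^K$ be the vector $f$ in (c), or the empty vector if $J^\star$ is empty. Extend each of $h^1,\dots,h^K$ to an element of $\M$, denoted by the same symbol. By adding constant multiples of $\pi$ to the entries of $h^l$ outside $J_l$, we arrange that $h^l(0)=0$ for $l<K$ and $h^K(0)=r$. Let $d$ bound all their degrees. By (\ref{real}), for a fixed large $N>d$ and every $a\ge1$, a linear controller realises
\begin{equation}\label{fast}
s\hat y(s)=\sum_{l=1}^K a^{(d+1)(K-l)}\,h^l(s)\Big(1+\frac{s}{la}\Big)^{-lN}.
\end{equation}
This response is continuous and tends to $r$. The error $|y(t)-r|$ is bounded by a fixed polynomial in $a$ times $e^{-at/2}$. For any $\varepsilon$, the settling requirement thus holds once $a$ is large.

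It remains to count the turning points. Fix $j$ with $y_j\neq0$, and let $l$ be the first index with $h^l_j\ne0$. By (\ref{peel}) we have $j\in J_l$, so $\kappa=\deg h_j^l\le\nu_j$. Substitute $s=a\sigma$ in the $j$-th entry of (\ref{fast}) and divide by $a^{(d+1)(K-l)+\kappa}$. The result is
\[
\frac{\beta\sigma^\kappa+g_l(\sigma)}{(1+\sigma/l)^{lN}}+\sum_{l'>l}\frac{g_{l'}(\sigma)}{(1+\sigma/l')^{l'N}} ,
\]
where $\beta\ne0$ is fixed, $\deg g_l<\kappa$, $\deg g_{l'}\le d$, and all these polynomials have coefficients $O(1/a)$. Its inverse transform is a positive multiple of $\dot y_j(\tau/a)$. Since $N>d$, it has the form
\[
\tau^{lN-1-\kappa}e^{-l\tau}\,\big(R_a(\tau)+V_a(\tau)\big).
\]
Here $R_a$ is a polynomial of degree at most $\kappa$ that converges, as $a\to\infty$, to a polynomial $R$ of degree exactly $\kappa$. The function $V_a$ is a combination, with coefficients $O(1/a)$, of finitely many fixed functions $\tau^ie^{-b\tau}$ with integers $i\ge0$ and $b\ge1$.

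Thus $V_a\to0$ uniformly on $[0,\infty)$, and for large $a$ the function $R_a+V_a$ has no real zeros beyond some fixed $\tau_0$. It also converges to $R$ locally uniformly in the complex plane. By Hurwitz's theorem it has at most $\kappa$ zeros in $[0,\tau_0]$. Hence $y_j$ has at most $\nu_j$ turning points.
\end{pf}

Let $n_J$ denote the codimension of $\M_J$ in $\R[s]^J$.

\begin{corollary}\label{cor2}
Under the assumptions of Theorem~\ref{th3}:
\begin{enumerate}
\item[(i)] Monotonic tracking with arbitrarily short settling time is possible if and only if the constant vector $r$ lies in $\M$. If $\Sigma$ is non-minimum phase, these references form a proper subspace.
\item[(ii)] If $\sum_{j\in J}\nu_j\ge n_J$ for all $J$, then Problem~\ref{p2} is solvable for every $r$.
\end{enumerate}
\end{corollary}

\begin{pf}
(i) For $\nu=0$ the spaces $\E_J$ consist of constants, so $J^\star=\{1,\dots,p\}$. Suppose that $\M$ contains all constant vectors, and let $\operatorname{Re}z\ge0$. Then $\operatorname{im}P(z)$ contains every $\col0v$. Since $[A-zI\ \ B]$ is surjective, so is $P(z)$, and $z$ is not a zero.

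(ii) We have $\dim\E_J\ge\sum_{j\in J}(\nu_j+1)-n_J\ge\operatorname{card}J$. Evaluation at $0$ is therefore either surjective onto $\R^J$ or not injective, which gives Theorem~\ref{th3}(b).
\end{pf}

\begin{remark}
The inequalities in (ii) have the form familiar from Rad\'o's theorem and \cite{NTSF,GNP}, but here they are not necessary. For the plant $\dot x_i=i\,x_i+u_1+u_2$ $(i=1,\dots,k)$, $y=(u_1,u_2)$, and $\nu=(1,1)$, the choice $h^1=(s,-s)$ gives $J^\star=\emptyset$. One turning point per output then suffices at any speed, however large $k$ is.
\end{remark}

\begin{example}
Take $r=(2,2,2)$ in Example~\ref{ex}. The vector $r+\frac{s}{15}(-22,-42,2)$ lies in $\M$, so Problem~\ref{p2} is solvable with $\nu=(1,1,1)$. For $\nu=(1,0,0)$, no step (\ref{peel}) is possible. The candidate $f=(2+\alpha s,2,2)$ needs $\alpha=-16/15$ at the zero $2$ and $\alpha=-4/3$ at the zero $3$. This shape is therefore achievable, but not arbitrarily fast.
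\end{example}

\section{Solution to Problem~\ref{p3}}

The signal $\theta$ in (\ref{theta}) starts so flatly that the nonlinear terms are negligible while the turning points occur. Afterwards it varies so slowly that the plant follows the curve of equilibria, whatever its zeros are.

\begin{theorem}\label{th4}
Let Assumption~\ref{ass2} hold. If Problem~\ref{p1} is solvable for $\Sigma_0$ with $r=y_e'(0)$ and a given $\nu$, then Problem~\ref{p3} is solvable with the same $\nu$.
\end{theorem}

\begin{pf}
\emph{The controller.} Take $f$ from Theorem~\ref{th1}(c) for $\Sigma_0$, with its $X$ and $U$. Multiply all three by a Hurwitz common denominator that equals $1$ at $0$. Then $X$ and $U$ are polynomial, and each $f_j$ has at most $\nu_j$ roots in $[0,\infty)$.

Differentiating the equilibrium equations shows that $\col{x_e'(0)-X(0)}{u_e'(0)-U(0)}\in\ker P(0)$. Since $0$ is not a zero, (\ref{smith}) shows that this vector is the value at $0$ of a polynomial null vector of $P$. Adding that null vector, we may assume $X(0)=x_e'(0)$ and $U(0)=u_e'(0)$.

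Choose a smooth $F(\theta)$ such that $\bar A(\theta)=A_\theta+B_\theta F(\theta)$ is Hurwitz, for instance the linear-quadratic gain with identity weights. Let $Q(\theta)$ solve $\bar A^\top Q+Q\bar A=-I$. Let $d\ge1$ bound the degrees of $X$ and $U$, and write $U-F(0)X=\sum_{i=0}^dq_is^i$. By Lemma~\ref{l4} with $a=0$, fix $N\ge2d$ such that each $f_j(\partial)t^N$ has at most $\nu_j$ positive zeros. With $\theta(t)$ as in (\ref{theta}), apply
\begin{equation}\label{nlaw}
u=u_e(\theta)+F(\theta)\big(x-x_e(\theta)\big)+\sum_{i=1}^dq_i\,\theta^{(i)} .
\end{equation}
We show that this works for all small $a>0$.

\emph{Closeness to the curve.} The quantity $\varrho=\sum_{i=1}^d|\theta^{(i)}|$ is $O(a)$ uniformly in $t$, and tends to zero as $t\to\infty$. The error $e=x-x_e(\theta)$ satisfies $e(0)=0$ and $\dot e=\bar A(\theta)e+O(|e|^2+\varrho)$. Hence
\[
\tfrac{d}{dt}\,e^\top Q(\theta)e\le-\tfrac12|e|^2+c\,\varrho\,|e|
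\]
while $a$ and $|e|$ are small. So $e=O(a)$ uniformly in $t$, and $e\to0$. Only the turning points remain to be counted.

\emph{The differentiated system.} Regard $\dot x$ and $y$ in closed loop as functions of $x,\theta,\dot\theta,\dots,\theta^{(d)}$. Denote their partial derivatives along the trajectory by $\mathbf A,\mathbf b_0,\dots,\mathbf b_d$ and $\mathbf C,\mathbf d_0,\dots,\mathbf d_d$. Put $\omega=t^Ne^{-at}$ and $(\xi,\upsilon)=N!\,a^{-N-1}(\dot x,\dot y)$. Differentiation in time gives
\begin{equation}\label{var}
\dot\xi=\mathbf A\xi+\sum_{i=0}^d\mathbf b_i\,\omega^{(i)},\qquad \upsilon=\mathbf C\xi+\sum_{i=0}^d\mathbf d_i\,\omega^{(i)},\qquad \xi(0)=0 .
\end{equation}
These equations also make sense for $a=0$, where $\theta\equiv0$ and $x\equiv x_e(0)$. Their solution is $C^\infty$ in $(t,a)$ up to $a=0$. For $a=0$ the coefficients are the constants
\begin{equation}\label{const}
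A_0+B_0F(0),\quad B_0q_i,\quad C_0+D_0F(0),\quad D_0q_i .
\end{equation}
For $i=0$ this uses $q_0=u_e'(0)-F(0)x_e'(0)$. By (\ref{real}), the solution of (\ref{var}) with the coefficients (\ref{const}) is $\xi=X(\partial)\omega$, $\upsilon=f(\partial)\omega$.

\emph{Large times.} The coefficients of (\ref{var}) are uniformly within $O(a)$ of their values $\bar A,\bar b_i,\bar C,\bar d_i$ at the point $(x_e(\theta),\theta,0,\dots,0)$. Differentiation along the curve gives $\bar Ax_e'+\bar b_0=0$ and $\bar Cx_e'+\bar d_0=y_e'$. Let $\rho=a+1/t$. For $t\ge1$ and $i\ge1$ we have $\omega^{(i)}/\omega=O(\rho)$. So $\zeta=\xi/\omega-x_e'(\theta)$ satisfies
\[
\dot\zeta=\big(\bar A(\theta)+O(\rho)\big)\zeta+O(\rho),\qquad \upsilon/\omega=y_e'(\theta)+O(|\zeta|+\rho).
\]
For a fixed large $t_0$, all $t\ge t_0$ and all small $a$, it follows that
\[
\tfrac{d}{dt}\,\zeta^\top Q(\theta)\zeta\le-\tfrac12|\zeta|^2+c\,\rho\,|\zeta| .
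\]
By continuity, $\zeta(t_0)$ is bounded as $a\to0$. Hence $\zeta=O(\rho)$ on $[t_0,\infty)$. The entries of $y_e'$ are bounded away from zero. There is therefore a time $t_1$, independent of small $a$, after which no $\upsilon_j$ vanishes.

\emph{Bounded times.} As $t\to0$, we have $\omega^{(i)}=O(t^{N-d})$ for $i\le d$, and the coefficients of (\ref{var}) differ from (\ref{const}) by $O(t^{N+1-d})$. Thus
\[
\upsilon=f(\partial)\omega+O(t^{2N+1-2d})=f(\partial)\omega+O(t^{N+1}).
\]
With $d_j=\deg f_j$, the function $\upsilon_j/t^{N-d_j}$ is therefore $C^\infty$ in $(t,a)$ up to $t=0$. For $a=0$ it is the polynomial $t^{d_j-N}f_j(\partial)t^N$, which does not vanish at $0$ and has at most $\nu_j$ positive roots. As $a\to0$, the function converges to this polynomial on $[0,t_1]$ with all its derivatives. By Rolle's theorem it has at most $\nu_j$ zeros there when $a$ is small. Since $y$ does not jump at $t=0$, the output $y_j$ has at most $\nu_j$ turning points.
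\end{pf}

For the converse, consider square plants in the normal form
\begin{equation}\label{nf}
\dot\eta=\psi(\eta,y,\dot y),\qquad y_j^{(\rho_j)}=\alpha_j(x)+\beta_j(x)u\quad(j=1,\dots,p).
\end{equation}
Here $\rho_j\ge1$, the state $x$ consists of $\eta$ and the $y_j^{(i)}$ with $i<\rho_j$, and the matrix with rows $\beta_j(x)$ is invertible. The restriction is that higher derivatives of $y$ do not drive $\eta$.

\begin{theorem}\label{th5}
Let Assumption~\ref{ass2} hold for a plant of the form (\ref{nf}), and let $r=y_e'(0)$. Suppose that a positive zero $z$ of $\Sigma_0$ has an output direction $w$ with $w_jr_j>0$ for all $j$. Then Problem~\ref{p3} is not solvable with $\nu=0$.
\end{theorem}

\begin{pf}
Move the initial equilibrium to the origin and write
\[
\dot\eta=Z\eta+G_0y+G_1\dot y+R,\qquad |R|\le c\,(|\eta|^2+|y|^2+|\dot y|^2).
\]
The bound holds on a fixed compact neighbourhood of the curve. For $\Sigma_0$ we have $\gL(z)=\{v:(G_0+zG_1)v\in\operatorname{im}(zI-Z)\}$. Hence $w^\top=\ell^\top(G_0+zG_1)$ for some $\ell$ with $\ell^\top Z=z\ell^\top$.

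Suppose that a monotonic transfer stays within $\delta$ of the curve. Since the curve consists of equilibria, $|\dot\eta|+|\dot y|\le c\delta$. All constants below are independent of $\delta$.

Choose $q\in(1,2)$ such that no eigenvalue of $Z$ has real part $z/q$, and let $\|g\|^q=\int_0^\infty e^{-zt}|g|^qdt$. For a bounded Lipschitz function with $g(0)=0$, integration by parts and H\"older's inequality give $\|g\|\le(q/z)\|\dot g\|$. In particular,
\[
\|y\|\le c\,\|\dot y\|,\qquad \big\||\eta|^2\big\|\le c\,\delta\,\|\eta\| .
\]
The function $e^{-zt/q}\eta$ is bounded, starts at zero, and solves a linear equation with the hyperbolic matrix $Z-(z/q)I$. Integrate its stable part forwards from $0$ and its unstable part backwards from infinity. Young's convolution inequality then gives
\[
\|\eta\|\le c\,\|\dot\eta-Z\eta\|\le c\,\|\dot y\|+c\,\delta\,\|\eta\| .
\]
So $\|\eta\|\le c\|\dot y\|$ for small $\delta$. Put $I_0=\int_0^\infty e^{-zt}|\dot y|\,dt$. Since the signals are bounded and $q<2$,
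\begin{equation}\label{rem}
\int_0^\infty e^{-zt}|R|\,dt\le c\,(\|\eta\|^q+\|y\|^q+\|\dot y\|^q)\le c\,\|\dot y\|^q\le c\,\delta^{q-1}I_0 .
\end{equation}
On the other hand, integrating the derivative of $e^{-zt}\ell^\top\eta$ gives
\[
0=\frac1z\int_0^\infty e^{-zt}w^\top\dot y\,dt+\int_0^\infty e^{-zt}\ell^\top R\,dt .
\]
Each $r_j\dot y_j$ is non-negative, so the first term is at least a fixed positive multiple of $I_0$. For small $\delta$, (\ref{rem}) forces $I_0=0$. This contradicts $y_e(1)\ne y_e(0)$.
\end{pf}

Theorems~\ref{th2}, \ref{th4} and \ref{th5} together give the following.

\begin{corollary}\label{cor3}
Let Assumption~\ref{ass2} hold for a plant of the form (\ref{nf}), and suppose that no output direction of a positive zero of $\Sigma_0$ has a zero entry. Then Problem~\ref{p3} is solvable with $\nu=0$ if and only if $\Sigma_0$ and $r=y_e'(0)$ pass the test of Theorem~\ref{th2}(i). In the SISO case this means that $\Sigma_0$ has no positive real zero.
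\end{corollary}

\begin{example}
Consider
\[
\dot\eta_1=\eta_2,\qquad\dot\eta_2=2\eta_2-(2-\tfrac32y)(\eta_1-y),\qquad\dot y=u,
\]
with equilibria $\eta_1=y=\theta$, $\eta_2=u=0$. The linearisations are controllable, and their zeros are the roots of $s^2-2s+2-\frac32\theta$. The plant is thus non-minimum phase along the whole curve, with zeros $1\pm i$ at $\theta=0$ and $1\pm1/\sqrt2$ at $\theta=1$. Within every neighbourhood of the curve, $y$ can be raised monotonically from $0$ to $1$. Within a sufficiently small neighbourhood, it cannot be lowered monotonically from $1$ to $0$.
\end{example}

\section*{Concluding remarks}

For a linear plant that satisfies Assumption~\ref{ass1} and starts from rest, we have determined the achievable numbers of turning points over all controllers. In the absence of imaginary zeros, we have also determined which of them remain achievable as the settling time tends to zero. Several questions are left open.
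\begin{itemize}
\item The controllers are dynamic and use an exact model. We have not optimised their order or input size, nor studied their robustness. The transients in (\ref{fast}) can be very large.
\item Initial states that are not equilibria, and discrete-time plants, are not covered.
\item The nonlinear converse concerns only monotonic transfers near the curve, for plants of the form (\ref{nf}). We do not know to what extent nonlinear terms can save turning points in other cases.
\end{itemize}

\end{document}
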